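# A deterministic multilevel gradient method with optimal cost exponent for smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total cost of minimizing a $\mu$-convex function with $L$-Lipschitz gradient when only approximate gradients are available and their price depends on the tolerance. This is the situation in parameter estimation with adaptive finite elements. Suppose that a gradient with error $\delta$ costs $\delta^{-1/s}$, and that $\mu$, $L$ and a bound on the initial error are known. We construct a deterministic method which reaches the functional gap $\varepsilon$ at cost
$$(\mu\varepsilon)^{-\frac1{2s}}\,\kappa^{\varphi+o(1)},\qquad \kappa=\frac L\mu,\qquad \varphi=\max\Big\{0,\frac12-\frac1{4s}\Big\},$$
without knowledge of $s$. If $s\ne\frac12$ is known, the factor $\kappa^{o(1)}$ can be reduced to a power of $\log\kappa$. In dimension at least $\sqrt\kappa$, no method in this black-box model has a smaller exponent, even if it is randomized. In infinite dimension, we also show that methods which never relax their tolerance need the factor $\sqrt\kappa$, and that for $s<\frac12$ deterministic methods cannot avoid a power of $\log\kappa$.

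**Keywords.** Gradient method, adaptive finite element methods, parameter estimation, multilevel methods, oracle complexity.

## 1. Introduction.

Let a parameter $p$ in an elliptic equation
$$-\operatorname{div}(A(u)\nabla u)=b(u,p)\quad\text{in }\Omega\subset\mathbb R^d,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$
be determined by a least-squares fit to observations of $u$. Eliminating the state gives a reduced functional $f$, whose gradient can only be approximated, on a mesh that grows with the required accuracy. Becker [1] treats this problem as the minimization of an abstract $\mu$-convex function with $L$-Lipschitz gradient, in which the discretization enters through a computable bound on the gradient error. He proves quasi-geometric convergence of a gradient method coupled with mesh refinement. He leaves open the convergence in terms of the sum of the dimensions of all finite element spaces used. For linear-quadratic problems, rates in terms of unknowns were obtained in [2].

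We ask how small this sum can be made by any method which uses only gradients with controlled error. The cost of a single gradient is our hypothesis: tolerance $\delta$ costs $N(\delta)$ unknowns. The main example is
$$N(\delta)=(K/\delta)^{1/s},\qquad K,s>0, \tag{1.2}$$
which is the form of the bounds given by the theory of adaptive finite element methods (AFEM) [3]. Put $\kappa:=L/\mu$ and $\tau:=\sqrt{2\mu\varepsilon}$. The gap $f(x)-f(x^*)\le\varepsilon$ requires at least one gradient with tolerance of order $\tau$. The question is by which factor the cost of the whole minimization exceeds $N(\tau)$.

For (1.2), the gradient method gives the factor $\kappa$. Restarting the accelerated method of d'Aspremont [4] gives $\sqrt\kappa$, which is the best deterministic, dimension-independent bound known to us. See [5] for error accumulation in accelerated methods and [6] for optimal tolerance schedules within a given method. Random telescoping of the levels [7] does better. With it, Paing and Jacot [8] recently obtained, in expectation and up to logarithms, the factor $\kappa^{\varphi}$, where
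$$\varphi:=\max\Big\{0,\ \frac12-\frac1{4s}\Big\}. \tag{1.3}$$
Their lower bound is the cost of one gradient. This leaves a polynomial gap for $s>\frac12$, and it does not decide whether the gain is due to randomization.

We settle both points. In the black-box model of Section 2, with $\mu$, $L$ and a bound on the initial error given, we prove the following for (1.2).

- A deterministic method attains the factor $\kappa^{\varphi+o(1)}$ for all $s$ simultaneously (Theorem 4.1). If $s\neq\frac12$ is known, it attains $\kappa^\varphi$ times a power of $\log\kappa$ (Theorem 4.2).
- In dimension at least $\sqrt\kappa$, every method, deterministic or randomized, needs a factor of order $\kappa^\varphi$ (Theorem 5.1).
- In infinite dimension, every method with non-increasing tolerances needs a factor of order $\sqrt\kappa$ (Theorem 5.2). These methods model algorithms which only refine, as in [1].
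- In dimension at least $1+3\log_{25}\kappa$, every deterministic method needs a factor of order $(\log\kappa)^{2s/(2s+1)}$ (Theorem 5.3). For $s<\frac12$, the optimal deterministic factor therefore lies between two positive powers of $\log\kappa$.

For example, a gradient error of order $h^2$ on quasi-uniform meshes corresponds to $s=2/d$. The optimal exponent is then $\frac14$ for $d=2$ and $\frac18$ for $d=3$. Apart from Theorem 4.2, the theorems are proved for arbitrary non-increasing $N$.

The method searches, with coarse gradients only, for points at which one accurate gradient is worth many steps. Approximate proximal points have this property, and we compute them by the same method on coarser levels. The outer iteration is a variant of the accelerated proximal extragradient method of Monteiro and Svaiter [9], with the errors controlled on a bounded set as in [4]. Small residuals are obtained by repeated regularization, an idea of [10], see also [11]. What is new is the recursive coupling of these two procedures with two different tolerances. In contrast to multigrid optimization [12], no corrected coarse functional is formed. The lower bounds use smoothed maxima of affine functions as in [13], and a reduction to guessing signs in the spirit of [14].

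Section 2 fixes the setting. Section 3 presents the method and Section 4 estimates its cost. The lower bounds are proved in Section 5, and Section 6 discusses what remains open.

## 2. Considered minimization problem.

Let $X$ be a real Hilbert space, $Q\subset X$ a closed convex set, and $P_Q$ the projection onto $Q$. We minimize over $Q$ a differentiable function $f$ which satisfies, for $x,y\in Q$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{2.1}$$
The minimizer is denoted by $x^*$. We are given $0<\mu\le L$, $\varepsilon>0$, a point $\bar x\in Q$ and a number $R\ge\|\bar x-x^*\|$. The aim is to find $x\in Q$ with
$$f(x)-f(x^*)\le\varepsilon,\qquad\text{which implies}\qquad\|x-x^*\|\le\tau/\mu. \tag{2.2}$$

The function is accessible only through *evaluations*. An evaluation at $x\in Q$ with tolerance $\delta>0$ returns some $g$ with
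$$\|g-\nabla f(x)\|\le\delta \tag{2.3}$$
and costs $N(\delta)$, where $N$ is positive and non-increasing. Nothing else is assumed about the error. A method chooses points and tolerances depending on the previous answers, and possibly on random numbers. It stops after finitely many evaluations, almost surely in the randomized case. Its *total cost* $W$ is the sum of the costs of its evaluations.

**Remark 2.1.** *In [1], one has discrete functionals $f_h$ and an estimator with $\|\nabla f(x)-\nabla f_h(x)\|\le\eta_h(x)$. An evaluation consists in refining the initial mesh until $\eta_h(x)\le\delta$. Then $N(\delta)$ is a bound, uniform in $x\in Q$, for the sum of the dimensions in this loop, and $W$ bounds the sum of the dimensions of all spaces used.*

The upper and the lower bounds will be expressed by the same non-increasing function,
$$\Phi(\theta):=\sup_{1\le m\le\sqrt\kappa}m\,N(\theta\sqrt m). \tag{2.4}$$
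For (1.2) we have $\Phi(\theta)=\kappa^\varphi N(\theta)$.

We call $F=f+\sum_i\frac{\rho_i}2\|\cdot-y_i\|^2$, with finitely many $\rho_i>0$ and $y_i\in X$, a *regularization* of $f$ with *modulus* $\sigma:=\mu+\sum_i\rho_i$. It is $\sigma$-convex, and $x_F$ denotes its minimizer over $Q$. One evaluation gives $\nabla F(x)$ with the same tolerance as $\nabla f(x)$. A vector $\nu$ is *normal* at $x\in Q$ if $\langle\nu,y-x\rangle\le0$ for all $y\in Q$. For $Q=X$, all normal vectors vanish.

For $x\in Q$, the perturbed gradient step $(x^+,\nu)=\mathrm{STEP}(F,x,\delta)$ computes $g$ with $\|g-\nabla F(x)\|\le\delta$ and sets
$$x^+:=P_Q(x-g/\sigma),\qquad \nu:=\sigma(x-x^+)-g.$$
The vector $\nu$ is normal at $x^+$.

**Lemma 2.1.** *Let $F$ be a regularization with modulus $\sigma$. If $\nu$ is normal at $x$ and $v=\nabla F(x)+\nu$, then $F(y)\ge F(x)+\langle v,y-x\rangle$ for all $y\in Q$, and*
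$$\frac\sigma2\|x-x_F\|^2\le F(x)-F(x_F)\le\frac{\|v\|^2}{2\sigma}. \tag{2.5}$$
*If $F'=F+\frac\rho2\|\cdot-y\|^2$ with $\rho>0$ and $y\in X$, then*
$$\|x_{F'}-x_F\|^2+\|x_{F'}-y\|^2\le\|y-x_F\|^2. \tag{2.6}$$
*If $(x^+,\nu)=\mathrm{STEP}(F,x,\delta)$, then*
$$\|x^+-x_F\|\le\frac{L\|x-x_F\|+\delta}\sigma,\qquad\|\nabla F(x^+)+\nu\|\le L\|x^+-x\|+\delta. \tag{2.7}$$

*Proof:* We have $F(y)\ge F(x)+\langle v,y-x\rangle+\frac\sigma2\|y-x\|^2$ on $Q$. Minimizing the right-hand side over $y\in X$ gives the upper bound in (2.5). The lower bound is the same inequality at the point $x_F$, where $v=0$ is admissible. Applied to $F'$, it yields $F'(x_F)\ge F'(x_{F'})+\frac\rho2\|x_F-x_{F'}\|^2$. Together with $F(x_{F'})\ge F(x_F)$ this is (2.6).

By (2.1), $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$. Expanding the square therefore gives
$$\|\nabla F(x)-\nabla F(y)-\sigma(x-y)\|=\|\nabla f(x)-\nabla f(y)-\mu(x-y)\|\le L\|x-y\|.$$
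With $y=x^+$ we get the second bound in (2.7). With $y=x_F$ we get the first, because $x_F=P_Q(x_F-\nabla F(x_F)/\sigma)$ and $P_Q$ is non-expansive. □

## 3. Multilevel gradient method.

The method consists of two procedures which call each other. SOLVE produces a small residual, and HALVE reduces a bound on the distance to the minimizer by the factor two.

---
**Algorithm 1** $\mathrm{SOLVE}(F,x,r,\zeta)$

Inputs: a regularization $F$ with modulus $\sigma$, a point $x\in Q$ with $\|x-x_F\|\le r$, and $\zeta>0$.

(1) Let $I\ge0$ be the smallest integer with $2^I\sigma\ge L$. Set $F_0:=F$, $y_{-1}:=x$, $r_{-1}:=r$ and, for $0\le i\le I$,
$$\sigma_i:=2^i\sigma,\qquad w_i:=\frac1{2(i+1)(i+2)}+\frac1{2(I+1)},\qquad r_i:=\frac{w_i\zeta}{8\sigma_i}.$$

(2) For $i=0,\dots,I$:

- Let $l_i\ge0$ be the smallest integer with $2^{l_i}r_i\ge r_{i-1}$, and set $y:=y_{i-1}$.
- For $l=l_i,l_i-1,\dots,1$, replace $y$ by $\mathrm{HALVE}(F_i,y,2^lr_i)$.
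- Set $y_i:=y$ and $F_{i+1}:=F_i+\frac{\sigma_i}2\|\cdot-y_i\|^2$.

(3) Return $(x^+,\nu):=\mathrm{STEP}(F_I,y_I,\sigma_Ir_I)$.

---
**Algorithm 2** $\mathrm{HALVE}(F,x,r)$

Inputs: a regularization $F$ with modulus $\sigma$ and a point $x\in Q$ with $\|x-x_F\|\le r$. Set $\theta:=\sigma r$.

(1) If $\sigma\ge4L$, return the point computed by $\mathrm{STEP}(F,x,\theta/4)$.

(2) Choose an integer $k\ge1$. Let $B$ be the closed ball with center $x$ and radius $r$. Set $x_0:=z_0:=x$ and
$$J:=10k,\qquad\rho:=k^2\sigma,\qquad\delta:=\frac\theta{50},\qquad\zeta:=\frac{\sqrt k\,\theta}{16}.$$

(3) For $j=1,\dots,J$:

- $y_j:=\frac{j-1}{j+1}x_{j-1}+\frac2{j+1}z_{j-1}$.
- $(x_j,\nu_j):=\mathrm{SOLVE}\big(F+\frac\rho2\|\cdot-y_j\|^2,\ P_Qy_j,\ 3r,\ \zeta\big)$.
- Compute by one evaluation $g_j$ with $\|g_j-\nabla F(x_j)-\nu_j\|\le\delta$.
- $z_j:=P_B\big(z_{j-1}-\frac j{4\rho}g_j\big)$.

(4) Return $x_J$.

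---

The *multilevel gradient method* is the call $\mathrm{SOLVE}(f,\bar x,R,\tau)$. The choice of $k$ affects only the cost and is made in Section 4.

**Remark 3.1.** *HALVE itself uses only $10k$ gradients with the fine tolerance $\delta$. All other work is done in subproblems. Their ratio $L/\sigma$ is smaller by the factor $1+k^2$, and their tolerance $\zeta$ is larger by a factor of order $\sqrt k$. The latter is possible because $\zeta$ enters the error bound (3.3) quadratically, whereas $\delta$ also enters linearly.*

We say that a call of HALVE is *correct* if it returns a point of $Q$ within distance $r/2$ of $x_F$. A call of SOLVE is *correct* if it returns $x^+\in Q$ and a vector $\nu$, normal at $x^+$, with $\|\nabla F(x^+)+\nu\|\le\zeta$. In both cases the inputs are supposed to satisfy the stated conditions.

**Lemma 3.1.** *If HALVE is correct for all moduli $\ge\sigma$, then SOLVE is correct for the modulus $\sigma$.*

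*Proof:* The function $F_i$ has modulus $\sigma_i$. If $\|y_{i-1}-x_{F_i}\|\le r_{i-1}$, then all calls in stage $i$ have valid inputs, and $\|y_i-x_{F_i}\|\le r_i$. By (2.6), also $\|y_i-x_{F_{i+1}}\|\le r_i$. Hence these bounds hold for all $i$, and
$$\|y_i-y_{i-1}\|\le r_i+r_{i-1},\qquad1\le i\le I.$$
Since $\sigma_I\ge L$, (2.7) gives $\|x^+-x_{F_I}\|\le2r_I$. Thus $\|x^+-y_I\|\le3r_I$ and $\|\nabla F_I(x^+)+\nu\|\le4\sigma_Ir_I$. We have $\nabla F=\nabla F_I-\sum_{i<I}\sigma_i(\cdot-y_i)$ and $\sum_{i<j}\sigma_i\le\sigma_j=2\sigma_{j-1}$. It follows that
$$\|\nabla F(x^+)+\nu\|\le4\sigma_Ir_I+3\sigma_Ir_I+\sum_{j=1}^I\sigma_j(r_j+r_{j-1})\le8\sum_{j=0}^I\sigma_jr_j=\zeta\sum_{j=0}^Iw_j\le\zeta.\qquad\square$$

**Lemma 3.2.** *HALVE is correct for the modulus $\sigma$ if $\sigma\ge4L$, or if SOLVE is correct for all moduli $\ge2\sigma$.*

*Proof:* The first case follows from (2.7). Let now $\sigma<4L$. Note that $x_F\in B$, so that $\|z_j-x_F\|\le2r$ for all $j$.

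We first check the inputs of SOLVE, by proving
$$\|x_j-x_F\|\le2r+j\zeta/\rho. \tag{3.1}$$
This holds for $j=0$. If it holds for $j-1$, then $\|y_j-x_F\|\le2r+(j-1)\zeta/\rho\le3r$, since $J\zeta/\rho\le r$. Let $q_j$ be the minimizer of the $j$-th subproblem. By (2.6), $\|P_Qy_j-q_j\|\le\|y_j-q_j\|\le3r$, so the input is valid. Moreover, $\|q_j-x_F\|\le\|y_j-x_F\|$ by (2.6), and $\|x_j-q_j\|\le\zeta/\rho$ by (2.5). This gives (3.1).

Set
$$v_j:=\nabla F(x_j)+\nu_j,\quad\Delta_j:=F(x_j)-F(x_F),\quad D_j:=\|z_j-x_F\|^2,\quad\alpha_j:=\frac{j(j+1)}2.$$
Then $\alpha_jy_j=\alpha_{j-1}x_{j-1}+jz_{j-1}$, and Lemma 2.1 yields
$$\begin{aligned}\alpha_j\Delta_j-\alpha_{j-1}\Delta_{j-1}&\le\langle v_j,\alpha_{j-1}(x_j-x_{j-1})+j(x_j-x_F)\rangle\\&=\alpha_j\langle v_j,x_j-y_j\rangle+j\langle v_j,z_{j-1}-x_F\rangle.\end{aligned} \tag{3.2}$$
The residual $e_j:=v_j+\rho(x_j-y_j)$ satisfies $\|e_j\|\le\zeta$, so
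$$\langle v_j,x_j-y_j\rangle=\frac1\rho\langle v_j,e_j-v_j\rangle\le\frac{\zeta^2-\|v_j\|^2}{2\rho}.$$
For the last term of (3.2), we use $\|g_j-v_j\|\le\delta$, the non-expansiveness of $P_B$, and $j^2\le2\alpha_j$:
$$\begin{aligned}j\langle v_j,z_{j-1}-x_F\rangle&\le2j\delta r+2\rho(D_{j-1}-D_j)+\frac{j^2}{8\rho}\|g_j\|^2\\&\le2j\delta r+2\rho(D_{j-1}-D_j)+\frac{\alpha_j}{2\rho}\big(\|v_j\|^2+\delta^2\big).\end{aligned}$$
The terms with $\|v_j\|^2$ cancel in (3.2). Summing over $j$ and dividing by $\alpha_J\ge J^2/2$, we obtain
$$\Delta_J\le\frac{4\rho r^2}{J^2}+2\delta r+\frac{J(\zeta^2+\delta^2)}{2\rho}. \tag{3.3}$$
Each of the three terms is at most $\sigma r^2/25$. Hence $\Delta_J\le\sigma r^2/8$, and (2.5) gives $\|x_J-x_F\|\le r/2$. □

**Proposition 3.1.** *For any choice of the integers $k$, the multilevel gradient method terminates, and the returned point satisfies (2.2). All evaluations take place in $Q$.*

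*Proof:* By induction on $n$ and Lemmas 3.1 and 3.2, both procedures terminate and are correct for all moduli $\ge2^{-n}4L$. We conclude by (2.5) with $F=f$. The evaluation points are inputs of HALVE, points $y_I$ of Algorithm 1, or outputs of SOLVE. All of these lie in $Q$. □

## 4. Total cost.

The tolerances used by the method do not depend on the answers it receives, so that it remains to count them. Let
$$\Lambda:=2+\log_2\kappa.$$
We call $\theta=\sigma r$ the *scale* of a call of HALVE. The calls made in stage $i$ of $\mathrm{SOLVE}(F,x,r,\zeta)$ have the scales
$$2^lw_i\zeta/8,\qquad1\le l\le l_i, \tag{4.1}$$
and the final STEP has the tolerance $w_I\zeta/8$. Furthermore,
$$I+1\le\Lambda,\qquad w_0\ge\frac14,\qquad w_i\ge\max\Big\{\frac1{2\Lambda},\frac1{2(i+2)^2}\Big\},\qquad l_i\le3\ \text{ for }i\ge1. \tag{4.2}$$
The last bound follows from $w_{i-1}\le3w_i$, which gives $r_{i-1}\le6r_i$.

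**Lemma 4.1.** *Let $k=\lceil\exp\sqrt{\Lambda\ln\Lambda}\,\rceil$ in all calls. There is a number $H_0$ with $1\le H_0\le\exp(C\sqrt{\Lambda\ln\Lambda})$, where $C$ is an absolute constant, such that a call of HALVE with scale $\theta$ costs at most $H_0\Phi(\theta/H_0)$.*

*Proof:* The *children* of a call of HALVE are the calls of HALVE made directly by its $10k$ calls of SOLVE. In each of these calls of SOLVE, $r_{-1}/r_0\le1536(1+k^2)$, so that $l_0$ is bounded by a constant times $\Lambda$. By (4.1) and (4.2), there are at most $C_0\Lambda k$ children, with an absolute constant $C_0\ge256$. Their scales are at least $\sqrt k\,\theta/(128\Lambda)$.

To each call of HALVE we assign its own evaluations and the final STEP of each of its calls of SOLVE. These are at most $20k$ evaluations, with tolerances at least $\theta/(256\Lambda)$.

A descendant of generation $n$ has modulus at least $k^{2n}\mu$, and it has children only if $k^{2n}<4\kappa$. Thus $n\le D:=\lceil\ln(4\kappa)/(2\ln k)\rceil$, and $k^D\le2k\sqrt\kappa$. The cost is bounded by
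$$\sum_{n=0}^D20k\,(C_0\Lambda)^n\,k^nN\big(\theta'k^{n/2}\big),\qquad\theta':=\theta\,(C_0\Lambda)^{-D-1}.$$
With $m:=\min\{k^n,\sqrt\kappa\}$ we have
$$k^nN(\theta'k^{n/2})\le2k\,mN(\theta'\sqrt m)\le2k\,\Phi(\theta').$$
The claim follows with $H_0:=40k^2(D+1)(C_0\Lambda)^{D+1}$, because $D\le1+\sqrt{\Lambda/\ln\Lambda}$. □

**Theorem 4.1.** *Suppose (2.1) and choose $k$ as in Lemma 4.1. Let $l_*\ge0$ be the smallest integer with $2^{l_*}\tau\ge\mu R$. There is $H\le\exp(C\sqrt{\Lambda\ln\Lambda})=\kappa^{o(1)}$, where $C$ is an absolute constant, such that for every non-increasing $N$ the multilevel gradient method reaches (2.2) with*
$$W\le H\sum_{l=0}^{l_*}\Phi(2^l\tau/H). \tag{4.3}$$
*In particular, whenever $N(\delta)\le N_0+(K/\delta)^{1/s}$ with $N_0\ge0$ and $K,s>0$, we have*
$$W\le C_sH^{1+1/s}\,\kappa^\varphi\,(K/\tau)^{1/s}+N_0H\sqrt\kappa\,(1+l_*), \tag{4.4}$$
*where $C_s$ depends only on $s$.*

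**Remark 4.1.** *The method does not depend on $N$. For fixed $\kappa$, (4.4) states that the functional gap decays like $W^{-2s}$, for every rate $s$ at which a single gradient can be computed uniformly on $Q$. The size $N_0$ of the initial mesh contributes only a term which is logarithmic in $1/\varepsilon$.*

*Proof:* Consider the outermost call of SOLVE. Since $r_0\ge\tau/(32\mu)$, we have $l_0\le l_*+5$. The calls of stage $0$ with $l>5$ have scales at least $2^{l-5}\tau$. There are at most $5+3\Lambda$ further calls, with scales at least $\tau/(8\Lambda)$. The final STEP has tolerance at least $\tau/(16\Lambda)$. Lemma 4.1 and $N\le\Phi$ give (4.3) with $H:=16\Lambda H_0$. For (4.4), we insert $\Phi(\theta)\le N_0\sqrt\kappa+\kappa^\varphi(K/\theta)^{1/s}$ and sum the geometric series. □

If the rate is known, $k$ can be adapted to it.

**Theorem 4.2.** *Suppose (2.1) and (1.2) with $s\ne\frac12$. There are constants $C_s$ and $b_s$, depending only on $s$, and a choice of the integers $k$ such that the multilevel gradient method reaches (2.2) with*
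$$W\le C_s\,\Lambda^{b_s}\,\kappa^\varphi\,N(\tau). \tag{4.5}$$

*Proof:* Let $\gamma:=1/s$ and, without loss of generality, $K=1$. All constants below depend only on $\gamma$. For fixed $\kappa$, we shall choose $k$ as a function of $\lambda:=L/\sigma$. All tolerances within a call of HALVE are then multiples of its scale $\theta$, with factors determined by $\lambda$. Its cost therefore has the form $\theta^{-\gamma}c(\lambda)$. Here $c\ge1$, and $c(\lambda)=4^\gamma$ for $\lambda\le\frac14$.

By (4.1), and summation over $l$, a call of SOLVE with $L/\sigma=\lambda$ costs at most
$$C\zeta^{-\gamma}t(\lambda),\qquad t(\lambda):=\sum_{i=0}^Iw_i^{-\gamma}c(2^{-i}\lambda).$$
Hence $W\le C\tau^{-\gamma}t(\kappa)$. Moreover, there is $C_1\ge4^\gamma$ such that, for $\lambda>\frac14$,
$$c(\lambda)\le C_1k+C_1k^{1-\gamma/2}\,t(\lambda'),\qquad\lambda':=\frac\lambda{1+k^2}\le\frac\lambda2. \tag{4.6}$$

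*Case $\gamma>2$.* Let $k$ be the smallest positive integer with $C_1k^{1-\gamma/2}\Lambda(2\Lambda)^\gamma\le\frac12$. By (4.2) and (4.6),
$$c(\lambda)\le C_1k+\tfrac12\sup_{\tilde\lambda\le\lambda/2}c(\tilde\lambda)\qquad\text{for }\tfrac14<\lambda\le\kappa.$$
Induction gives $c\le2C_1k$ on $(0,\kappa]$. Thus $t(\kappa)\le C\Lambda^{1+\gamma}k\le C\Lambda^{\gamma(1+\gamma)/(\gamma-2)}$.

*Case $\gamma<2$.* Now $2\varphi=1-\gamma/2>0$, and we take $k:=\lceil\lambda^\varphi\rceil$. Let
$$M(\lambda):=\sup_{\tilde\lambda\le\lambda}\frac{c(\tilde\lambda)}{\max\{1,\tilde\lambda\}^\varphi}\ \ge1,$$
which is finite by (4.6). For $\lambda\ge1$ and $i\le I$ we have $2^{-i}\lambda\ge\frac12$. Therefore (4.2) implies
$$t(\lambda)\le C\lambda^\varphi M(\lambda)\sum_{i\ge0}(i+2)^{2\gamma}2^{-i\varphi}\le C\lambda^\varphi M(\lambda). \tag{4.7}$$
For $\lambda\ge\lambda_0:=5^{2/\gamma}$ we have $\lambda^\varphi\le k\le2\lambda^\varphi$, and so $1\le\lambda'\le\lambda^{\gamma/2}$. In addition, $k^{1-\gamma/2}(\lambda')^\varphi=(k^2\lambda')^\varphi\le\lambda^\varphi$. Inserting (4.7) into (4.6), we find $C_2\ge1$ with
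$$M(\lambda)\le\max\big\{M(\lambda_0),\ C_2M(\lambda^{\gamma/2})\big\}.$$
Starting from $\kappa$, the argument falls below $\lambda_0$ after at most $1+\ln\Lambda/\ln(2/\gamma)$ applications of this inequality. Hence $M(\kappa)\le C\Lambda^{b_s}$, and (4.7) with $\lambda=\kappa$ completes the proof. □

## 5. Lower bounds.

In this section $Q=X$, $\bar x=0$ and $R\ge20\tau/\mu$. A *problem* consists of a function satisfying (2.1) and $\|x^*\|\le R$, together with a rule for answering evaluations in accordance with (2.3). A randomized method is *reliable* if it reaches (2.2) with probability at least $\frac23$ on every problem. Deterministic methods are included as a special case.

The examples are built from a smoothed maximum. For $\beta>0$ and a vector $y$ with finitely many components, let
$$\Psi(y):=\max_\pi\Big(\sum_i\pi_iy_i-\frac\beta2\sum_i\pi_i^2\Big),$$
where $\pi$ runs over the probability vectors. The maximizer $\pi=\nabla\Psi(y)$ is the Euclidean projection of $y/\beta$ onto the simplex. So $\Psi$ is convex with $\beta^{-1}$-Lipschitz gradient, and
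$$\beta\pi_i=(y_i+u)_+, \tag{5.1}$$
where the number $u$ is determined by $\sum_i\pi_i=1$. Since all $\pi_i\le1$, we have $u\le\beta-\max_jy_j$, and therefore
$$\pi_i=0\qquad\text{if}\qquad y_i\le\max_jy_j-\beta. \tag{5.2}$$
In particular, $\pi$ is determined by the remaining components of $y$.

Let $m\ge1$ be an integer with $1+4m^2\le\kappa$, and let $e_0,\dots,e_m$ be orthonormal. Set
$$G:=20\tau\sqrt m,\qquad a:=G/\mu,\qquad\beta:=a/(4m^2).$$
For signs $\xi_i\in\{\pm1\}$ and offsets $b_i\in\{1,\dots,m\}$, $1\le i\le m$, we define
$$f(x):=\frac\mu2\|x\|^2+G\,\Psi(y(x)),\qquad y_0(x):=\frac{\langle e_0,x\rangle}{\sqrt m},\qquad y_i(x):=\xi_i\langle e_i,x\rangle-\beta b_i. \tag{5.3}$$

**Lemma 5.1.** *The functions (5.3) satisfy (2.1), as well as*
$$\|\nabla f(x)-\mu x\|\le G,\qquad\|\nabla f(0)\|=20\tau,\qquad\|x^*\|\le20\tau/\mu.$$
*If $\|x-x^*\|\le\tau/\mu$, then $\xi_i\langle e_i,x\rangle<0$ for at least $15m/16$ of the indices $i\ge1$.*

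*Proof:* We have
$$\nabla f(x)=\mu x+G\Big(\frac{\pi_0}{\sqrt m}e_0+\sum_{i=1}^m\pi_i\xi_ie_i\Big).$$
The bracket has norm at most one, and the Lipschitz constant of $\nabla f$ is at most $\mu+G/\beta=\mu(1+4m^2)\le L$. At $x=0$, (5.2) gives $\pi_0=1$. Hence $\mu\|x^*\|\le\|\nabla f(0)\|=20\tau$.

At the minimizer, $y_0=-a\pi_0/m$ and $y_i=-a\pi_i-\beta b_i$. Then (5.1) becomes
$$\pi_0=\frac{u_+}{\beta+a/m},\qquad\pi_i=\frac{(u-\beta b_i)_+}{\beta+a}.$$
Summation gives $1\le2mu_+/a$. Since $\beta b_i\le a/(4m)$ and $\beta\le a/4$, we obtain $\pi_i\ge1/(5m)$. So
$$\xi_i\langle e_i,x^*\rangle=-a\pi_i\le-\frac{4\tau}{\mu\sqrt m}.$$
Each index with $\xi_i\langle e_i,x\rangle\ge0$ thus contributes at least $16\tau^2/(\mu^2m)$ to $\|x-x^*\|^2$. □

The unknown offsets prevent a method from learning many signs in one evaluation.

**Lemma 5.2.** *Let each evaluation be answered either by $\mu x$ or by the exact gradient, the choice depending only on $(x,\delta)$. Suppose that a randomized method reaches (2.2) with probability at least $\frac35$ for each function (5.3). Then, for one of these functions, the expected number $T$ of answers of the second kind satisfies $\mathbb ET\ge m/64$.*

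*Proof:* Choose the pairs $(\xi_i,b_i)$ independently and uniformly. We call a triple $(i,\xi,b)$ a *cell*, and say that it is *occupied* if $(\xi,b)=(\xi_i,b_i)$. A *probe* asks whether a cell is occupied. We never probe a cell twice, and we do not probe the index $i$ once its occupied cell has been found. Given the past, each probe is then positive with probability at least $1/(2m)$.

An exact answer at $x$ can be simulated by probes as follows. List the cells by decreasing value $\xi\langle e_i,x\rangle-\beta b$, and insert $y_0(x)$ as an entry known to be occupied. In a first phase, go through the list, probing where necessary, up to the first occupied entry. Its value is $y_{\max}=\max_iy_i(x)$. In a second phase, continue through the entries with values larger than $y_{\max}-\beta$. By (5.2), the results determine $\nabla f(x)$.

The second phase contains at most one cell for each pair $(i,\xi)$, hence at most $2m$ probes. Each first phase contains at most one positive probe. So the expected number of probes in all first phases is at most $2m\,\mathbb ET$. If $n_i$ denotes the total number of probes with index $i$, we get
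$$\sum_{i=1}^m\mathbb En_i\le4m\,\mathbb ET. \tag{5.4}$$

From the output $x$, guess $\hat\xi_i=1$ if $\langle e_i,x\rangle<0$ and $\hat\xi_i=-1$ otherwise. By Lemma 5.1, the expected number of correct guesses is at least $\frac35\cdot\frac{15}{16}m=\frac9{16}m$.

Now fix $i$, the random numbers of the method, and all pairs with other indices. As long as the probes with index $i$ are negative, they follow a fixed sequence of distinct cells, of some length $q\le2m$. If the occupied cell is the $j$-th of these, then $n_i=j$. Otherwise $n_i=q$, and $\hat\xi_i$ takes a fixed value, which is correct for at most $m$ cells. The conditional mean of $n_i$ is therefore at least $q/2$, and the conditional probability of a correct guess is at most $(m+q)/(2m)$. It follows that
$$\mathbb P(\hat\xi_i=\xi_i)\le\frac12+\frac{\mathbb En_i}m.$$
Summing over $i$ and using (5.4) gives $\frac9{16}m\le\frac m2+4\,\mathbb ET$. Thus $\mathbb ET\ge m/64$ on average over the functions, and hence for one of them. □

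For $\kappa\ge5$, the largest admissible $m$ is $m_*:=\lfloor\frac12\sqrt{\kappa-1}\rfloor$. It satisfies $\sqrt\kappa/5\le m_*\le\sqrt\kappa-1$.

**Theorem 5.1.** *Let $\kappa\ge5$ and $\dim X\ge\sqrt\kappa$. For every reliable method there is a problem with*
$$\mathbb EW\ge\frac1{320}\,\Phi(20\tau). \tag{5.5}$$
*For (1.2), this reads $\mathbb EW\ge\frac1{320}20^{-1/s}\kappa^\varphi N(\tau)$.*

**Remark 5.1.** *If $N(\delta/2)\le C_NN(\delta)$ for all $\delta$, with a fixed constant $C_N$, then (4.3) and (5.5) differ by at most a factor $\kappa^{o(1)}(1+l_*)$. Up to this factor, one deterministic method is optimal for all such cost functions.*

*Proof:* Choose an integer $1\le m\le m_*$ which maximizes $mN(20\tau\sqrt m)$. For each real $m'\in[1,\sqrt\kappa]$, the interval $[m'/5,m']$ contains an admissible integer. So the maximum is at least $\Phi(20\tau)/5$.

Answer by $\mu x$ if $\delta\ge G$, and by the exact gradient otherwise. By Lemma 5.1, this satisfies (2.3). Each answer of the second kind costs at least $N(G)=N(20\tau\sqrt m)$, and we conclude by Lemma 5.2. □

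The multilevel gradient method keeps returning to coarse tolerances. The next result shows that this is necessary.

**Theorem 5.2.** *Let $\kappa\ge5$ and $\dim X=\infty$. For every reliable method whose tolerances are non-increasing along each run, there is a problem with*
$$\mathbb EW\ge\frac1{350}\sqrt\kappa\;N(21\tau).$$

*Proof:* Let $m=m_*$. Run the method on $\frac\mu2\|x\|^2$ with exact answers. Almost surely, this reference run uses finitely many points. An infinite orthonormal sequence converges weakly to zero. By taking $e_0,\dots,e_m$ far enough along such a sequence, we can ensure that the following event $E$ has probability at least $\frac{14}{15}$: all evaluation points of the reference run satisfy
$$\|Px\|\le\tau\beta/G, \tag{5.6}$$
where $P$ is the orthogonal projection onto the span of $e_0,\dots,e_m$. The event $E$ depends only on the random numbers of the method.

For the functions (5.3), $\nabla f(x)-\mu x$ depends only on $Px$ and is $G/\beta$-Lipschitz. So (5.6) implies $\|\nabla f(x)-\mu x\|\le21\tau$. We answer by $\mu x$ if $\delta\ge21\tau$ and (5.6) holds, and by the exact gradient otherwise.

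On $E$, the run agrees with the reference run until the first tolerance below $21\tau$ is requested. All later tolerances are below $21\tau$ as well. Hence every answer of the second kind costs at least $N(21\tau)$ on $E$. Conditioned on $E$, the method succeeds with probability at least $\frac23-\frac1{15}=\frac35$. Lemma 5.2 then gives a problem with $\mathbb EW\ge\frac{14}{15}\cdot\frac{m_*}{64}N(21\tau)$. □

For $s<\frac12$ and $R=20\tau/\mu$, the randomized method of [8] has an expected cost of order $N(\tau)$, independently of $\kappa$. No deterministic method achieves this.

**Theorem 5.3.** *Let $\kappa\ge25$, $q:=\lfloor\log_{25}\kappa\rfloor$ and $\dim X\ge3q+1$. For every reliable deterministic method and every integer $1\le m\le q$, there is a problem with*
$$W\ge\min\big\{m\,N(5\tau),\ q\,N(10\tau\sqrt m)\big\}. \tag{5.7}$$
*For (1.2), there is consequently a problem with $W\ge c_s(\ln\kappa)^{2s/(2s+1)}N(\tau)$, where $c_s>0$ depends only on $s$.*

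*Proof:* Let $e_1,\dots,e_{2m}$ be orthonormal, and set
$$G:=5\tau\sqrt m,\qquad a:=G/\mu,\qquad\ell:=a/(4m),\qquad\beta:=3^{-q}\ell.$$
We first answer the evaluations and construct the function afterwards. For each $i$, we keep an interval of possible offsets $b_i$, initially $[0,\ell]$.

If $\delta\ge2G$, we answer $\mu x$. If $\delta<2G$, we call the evaluation *informative* and proceed as follows. Choose an index $i$ which maximizes $\langle e_i,x\rangle-\bar b_i$, where $\bar b_i$ is the midpoint of the $i$-th interval. Replace this interval by its lowest third, and all other intervals by their highest thirds. Answer $\mu x+Ge_i$, and *mark* $i$ if $\delta<5\tau$. For each of the first $q$ informative evaluations, all remaining offsets satisfy
$$\langle e_i,x\rangle-b_i\ge\langle e_j,x\rangle-b_j+\beta\qquad\text{for }j\ne i. \tag{5.8}$$
We continue as long as the method has not stopped, has made fewer than $q$ informative evaluations, and has made fewer than $m$ evaluations with $\delta<5\tau$.

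Now choose offsets in the final intervals and a set $U$ of $m$ unmarked indices. Choose a unit vector $e$ which is orthogonal to all $e_i$ and to the points of the informative evaluations. Let $t_i:=m^{-1/2}$ for $i\in U$ and $t_i:=0$ otherwise, and define
$$f_\pm(x):=\frac\mu2\|x\|^2+G\,\Psi(y^\pm(x)),\qquad y_i^\pm(x):=\langle e_i\pm t_ie,x\rangle-b_i.$$
The linear part of $y^\pm$ has norm at most $\sqrt2$. So $\|\nabla f_\pm(x)-\mu x\|\le2G$, and the Lipschitz constant of $\nabla f_\pm$ is at most
$$\mu+2G/\beta=\mu(1+8m3^q)\le25^q\mu\le L.$$
At an informative evaluation, (5.8) and (5.2) give $\nabla f_\pm(x)=\mu x+Ge_i\pm Gt_ie$. The error $Gt_i$ of our answer vanishes if $i$ is marked, and is at most $5\tau\le\delta$ otherwise. All answers are therefore admissible for both functions.

The minimizers of $f_+$ and $f_-$ are mirror images with respect to the hyperplane $e^\perp$. Let $x^*$ be that of $f_+$. We have $\Psi(y^+(0))\le-\beta/(4m)$, and the uniform vector $\pi$ gives $\Psi(y^+(x^*))\ge-\|x^*\|/\sqrt m-\ell-\beta/(4m)$. With $f_+(0)\ge f_+(x^*)+\frac\mu2\|x^*\|^2$ we obtain
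$$\|x^*\|^2\le\frac a{\sqrt m}\|x^*\|+\frac{a^2}{4m},\qquad\text{so that}\qquad\|x^*\|\le\frac{2a}{\sqrt m}=\frac{10\tau}\mu\le R.$$

Next, let $\pi:=\nabla\Psi(y^+(x^*))$ and $\omega:=\sum_{i\in U}\pi_i$. Then
$$x^*=-a\Big(\sum_i\pi_ie_i+\frac\omega{\sqrt m}\,e\Big).$$
We claim that $\omega\ge\frac14$, and may assume $\omega<\frac12$. There are $j\notin U$ with $\pi_j\ge(1-\omega)/m>0$ and $i\in U$ with $\pi_i\le\omega/m$. By (5.1), $\beta\pi_j-y_j^+(x^*)\le\beta\pi_i-y_i^+(x^*)$, which means
$$(a+\beta)(\pi_j-\pi_i)\le a\omega/m+b_i-b_j.$$
Hence $1-2\omega\le\omega+\frac14$, and the claim follows.

The two minimizers thus have distance $2a\omega/\sqrt m\ge5\tau/(2\mu)$, so no point satisfies (2.2) for both functions. The method terminates on both problems, and it cannot stop while it receives the same answers for both. It must therefore reach one of the two limits, which proves (5.7). For (1.2), take $m=\lfloor q^{2s/(2s+1)}\rfloor$. □

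Finally, the results carry over to functions which are not strongly convex.

**Corollary 5.1.** *Suppose (1.2). Consider convex functions on $X$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$. Let $\kappa_\varepsilon:=LR^2/\varepsilon\ge4000$ and $\dim X\ge\sqrt{\kappa_\varepsilon}$. The smallest worst-case cost of reaching the functional gap $\varepsilon$ is*
$$(KR/\varepsilon)^{1/s}\,\kappa_\varepsilon^{\varphi+o(1)}\qquad(\kappa_\varepsilon\to\infty,\ s\text{ fixed}).$$
*This holds for deterministic methods, and for the expected cost of randomized methods with success probability at least $\frac23$.*

*Proof:* For the upper bound, apply Theorem 4.1 with target gap $\varepsilon/2$ to $f+\frac\mu2\|\cdot\|^2$, where $\mu:=\varepsilon/R^2$. The minimizer of this function has norm at most $R$, and the regularization adds at most $\varepsilon/2$ to the gap. Here $\tau=\varepsilon/R$ and $\kappa=1+\kappa_\varepsilon$.

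For the lower bound, use Theorem 5.1 with $\mu:=800\varepsilon/R^2$. Then $\tau=40\varepsilon/R$, $20\tau/\mu=R$ and $\kappa=\kappa_\varepsilon/800\ge5$. □

For $s>\frac12$, the lower bound in this proof agrees up to a constant factor with the bound obtained in [8] for the accelerated randomized method.

## 6. Conclusion.

We have determined the optimal exponent of the condition number in the dimension-independent cost of smooth convex minimization with gradients of adjustable accuracy. The mechanism is described by (2.4). For each $m\le\sqrt\kappa$, about $m$ gradients with tolerance about $\tau\sqrt m$ are needed. Up to factors $\kappa^{o(1)}$, such gradients also suffice for a fixed reduction of the error. Randomization does not change the exponent, whereas the use of coarse meshes throughout the iteration does.

The rate of a single gradient evaluation is a hypothesis, which has to be supplied by finite element theory for the equation at hand. The lower bounds concern the information (2.3) only. They do not exclude faster methods which use further structure of (1.1), or a number of parameters that is small compared with $\sqrt\kappa$. We have made no attempt to optimize the constants in the algorithms.

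Some questions about the lower-order factors remain open. We do not know the exact power of $\log\kappa$ for $s<\frac12$, nor whether deterministic methods need a logarithmic factor for $s>\frac12$. At $s=\frac12$, our deterministic upper bound is only that of Theorem 4.1.
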